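# How Much Memory Makes the Nonmonotone Newton Test Independent of the Norm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying a nonlinear system by a nonsingular matrix does not change the Newton iterates, but it changes the outcome of the backtracking test. We show that the memory in Bonettini's nonmonotone Inexact Newton method can remove this dependence near a root with nonsingular Jacobian. Call a memory $N$ sufficient if, in one fixed neighbourhood of the root, every full Newton step that follows $N$ consecutive full steps passes the test in every norm. For $C^\infty$ systems in $n\ge2$ unknowns with generic Taylor coefficients at the root, we prove that the least sufficient memory is exactly $2n-2$. With less memory, a suitable starting point and scaling force arbitrarily many backtracking reductions, arbitrarily close to the root. Without genericity, every analytic system has a finite sufficient memory, which for polynomial systems is bounded in terms of the dimension, the degree and the decrease parameter. Some $C^\infty$ systems have none.

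**Keywords:** Nonlinear Systems, Inexact Newton Methods, Nonmonotone Line Search, Affine Invariance.

## 1 Introduction

Consider the system of nonlinear equations

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is smooth, and let $x_*$ be a *regular* root, that is, one at which $F'(x_*)$ is nonsingular. The Newton sequence

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)\tag{2}$$

is the same for all the systems $AF(x)=0$ with $A$ nonsingular. The Inexact Newton method [7] and its globalization [9] lose this property, because they compare norms of residuals. Scaling the equations by $A$ amounts to replacing $\|\cdot\|$ by $\|A\cdot\|$.

Bonettini [6] introduced a nonmonotone version of these methods, based on the line search of Grippo, Lampariello and Lucidi [13]. Given an arbitrary norm, a parameter $\beta\in(0,1)$ and a *memory* $N\ge0$, put

$$\|F(x_{\ell(k)})\|=\max_{0\le j\le\min(N,k)}\|F(x_{k-j})\|.$$

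The step $s_k=x_{k+1}-x_k$ must satisfy, for some $\eta_k\in[0,1)$,

$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_{\ell(k)})\|,\tag{3}$$

$$\|F(x_k+s_k)\|\le(1-\beta(1-\eta_k))\|F(x_{\ell(k)})\|.\tag{4}$$

For each single norm, the full Newton step satisfies these conditions with $\eta_k=0$ near $x_*$, but the neighbourhood depends on the norm. When $N=0$ this is unavoidable: unless $F(x_{k+1})$ is a multiple of $F(x_k)$, some norm rejects the step. When $N>0$, a norm can reject the step only by making several residuals small at once. We ask whether enough memory makes this impossible, and how much is needed.

**Definition 1.1** The memory $N$ is *sufficient* at $x_*$ if there is a neighbourhood $U$ of $x_*$ such that, for every $x_0\in U$, the sequence (2) converges to $x_*$ and

$$\|F(x_{k+1})\|\le(1-\beta)\max_{0\le j\le N}\|F(x_{k-j})\|\quad\text{for all }k\ge N\text{ and all norms.}\tag{5}$$

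We denote by $N_*$ the least sufficient memory, with $N_*=\infty$ if there is none.

The first $N$ steps are exempt because their window is incomplete. For instance, the test at $k=0$ is always the monotone one. We prove the following.

- If $n\ge2$, $F$ is $C^\infty$ and its Taylor coefficients at $x_*$ avoid a proper algebraic set, then $N_*=2n-2$ for every $\beta$.
- If $F$ is analytic, then $N_*<\infty$. For polynomial systems of degree at most $q$, a memory depending only on $n,q,\beta$ works on the whole ball of Smale's $\gamma$-theorem.
- For polynomial systems in three unknowns, $N_*$ can be arbitrarily large. For $C^\infty$ systems in two unknowns, it can be infinite.

The established route to scale invariance is to change the test. Ypma [19] measures residuals after multiplication by $F'(x_k)^{-1}$, as does Deuflhard's natural monotonicity test [8]. The merit function then varies with $k$, and the damped iteration can cycle [2]. To our knowledge, it has not been observed that memory yields invariance with the test (4) left as it is.

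For linear dynamics there are related results. Kamalov and Protasov [14] study the time after which a trajectory of a stable linear system stays in the symmetrized convex hull of its past. Turán's lemma, in the form given by Batenkov and Yomdin [3, Theorem 3.1], gives a finite memory for convergent linear iterations. These results do not apply to (2), whose linear part at $x_*$ vanishes.

Two ideas in our proofs come from elsewhere. The count behind $2n-2$ resembles those of Takens [18] and Aeyels [1], and we use polynomial perturbations and a measure estimate in the manner of [17]. The additional difficulty is that we need a quantitative bound, for all linear functionals at once, along an orbit that collapses doubly exponentially. The analytic case uses the Bautin ideal argument, as developed by Françoise and Yomdin [10].

Section 2 proves the generic result. Section 3 treats analytic systems, including condition (4) for some inexact steps, and Section 4 gives examples that delimit the theorems.

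Throughout, $|\cdot|$ is the Euclidean norm and $g^k$ is the $k$-th iterate of $g$. The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$. We need two standard results.

**Lemma 1.1** For $y,y_0,\dots,y_N\in\mathbb R^n$ and $\kappa>0$, the following are equivalent:

(a) $\|y\|\le\kappa\max_j\|y_j\|$ for every norm;

(b) the same holds for every norm $|A\cdot|$ with $A$ nonsingular;

(c) $|a^Ty|\le\kappa\max_j|a^Ty_j|$ for every $a\in\mathbb R^n$;

(d) $y=\sum_jc_jy_j$ with $\sum_j|c_j|\le\kappa$.

*Proof.* Clearly (d) implies (a), and (a) implies (b). To obtain (c), apply (b) to

$$\|y\|_{a,\omega}=\big((a^Ty)^2+\omega^2|y|^2\big)^{1/2}\tag{6}$$

and let $\omega\to0$. Finally, (c) implies (d) by separation of a point from a compact convex set. $\square$

**Lemma 1.2** [5, Chapters 2 and 9] Sets defined by polynomial inequalities and quantifiers over the reals are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. The dimension of a semialgebraic set is at least that of its image under a projection, and at most that dimension plus the largest dimension of a fibre. For a semialgebraic subset of $\mathbb R^d$, it is equivalent to have measure zero, to have dimension less than $d$, and to lie in a proper algebraic subset.

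## 2 The memory of a generic system

With exact Newton directions, the method of [6] takes the following form.

**Algorithm 2.1**

Step 1. Fix a norm, $x_0$, $N$, $\beta\in(0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$. Put $k=0$.

Step 2. Solve $F'(x_k)\bar s_k=-F(x_k)$ and put $\alpha_k=1$.

Step 3. As long as $\|F(x_k+\alpha_k\bar s_k)\|>(1-\alpha_k\beta)\|F(x_{\ell(k)})\|$, multiply $\alpha_k$ by a factor in $[\theta_{\min},\theta_{\max}]$.

Step 4. Put $x_{k+1}=x_k+\alpha_k\bar s_k$, increase $k$ and return to Step 2.

If $N$ is sufficient and the algorithm takes $N$ consecutive full steps from a point of $U$, then it never backtracks again, whatever the norm.

In this section $n\ge2$ and $F$ is $C^\infty$. Replacing $F$ by $F'(x_*)^{-1}F(x_*+\cdot)$ does not affect Definition 1.1, so we assume $x_*=0$ and $F'(0)=I$. Put

$$p=2^{2n-1},$$

and let $\mathcal J$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ whose terms have degrees between $2$ and $p$. The *jet* of $F$ is $F_2+\dots+F_p\in\mathcal J$, where $F_i$ is the homogeneous Taylor term of degree $i$.

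Let $G(x)=x-F'(x)^{-1}F(x)$. Near the root, the residuals $r_k=F(x_k)$ of (2) satisfy

$$r_{k+1}=g(r_k),\qquad g=F\circ G\circ F^{-1},$$

where $g(0)=0$ and $g'(0)=0$. The first lemma shows that genericity of $F$ and of $g$ are the same thing.

**Lemma 2.1** The map sending the jet of $F$ to the Taylor polynomial of $g$ of degree $p$ is a polynomial bijection of $\mathcal J$ with polynomial inverse.

*Proof.* We have $G(x)=F'(x)^{-1}(F'(x)x-F(x))$, and $F'(x)x-F(x)$ has Taylor series $\sum_{i\ge2}(i-1)F_i(x)$. Hence the term of degree $i$ of $G$ is $(i-1)F_i$ plus a polynomial expression in $F_2,\dots,F_{i-1}$. Since $G$ has no linear term and $F'(0)=I$, the same holds for $g$. These relations can be solved successively for $F_2,\dots,F_p$. $\square$

We write $Q$ for the quadratic part of $g$. Let $\mathcal J_0\subset\mathcal J$ be the open set on which the resultant of the components of $Q$ is nonzero. Its complement is a proper algebraic set. On $\mathcal J_0$ we have $Q(v)\ne0$ for all $v\ne0$.

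The next lemma shows that $2n-1$ consecutive residuals cannot lie too close to a hyperplane through the origin.

**Lemma 2.2** Let $N=2n-2$, so that $p=2^{N+1}$. For every $g\in\mathcal J$ outside a proper algebraic subset, all sufficiently small $r\ne0$ satisfy

$$\min_{|a|=1}\ \max_{0\le k\le N}|a^Tg^k(r)|>|r|^{p-1}.\tag{7}$$

*Proof.* The manifold $\Sigma=S^{n-1}\times S^{n-1}$ has dimension $N$. For $t>0$, let $Z(t)$ be the set of $g\in\mathcal J_0$ for which some $(v,a)\in\Sigma$ satisfies

$$|a^Tg^k(tv)|\le t^{p-1},\qquad 0\le k\le N.$$

Let $Z$ be the set of $g$ that belong to $Z(t)$ for arbitrarily small $t$. By Lemma 1.2, $Z$ is semialgebraic, and each $g\in Z$ belongs to $Z(t)$ for *all* small $t$. We shall prove that, for every compact $\mathcal K\subset\mathcal J_0$ and all small $t$,

$$\operatorname{meas}(Z(t)\cap\mathcal K)\le Ct^N.\tag{8}$$

Fatou's lemma then shows that $Z$ has measure zero, and Lemma 1.2 gives the assertion. The constants below depend only on $n$ and $\mathcal K$.

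Put

$$f_k(g,v,a)=t^{-2^k}a^Tg^k(tv),\qquad \epsilon_k=t^{p-1-2^k}.$$

For $t<1$ we have $\epsilon_0<\dots<\epsilon_N$. Since $g^k$ has no terms of degree below $2^k$, the function $f_k$ is a polynomial in $(t,g,v,a)$. Its first and second derivatives on $\Sigma$ are therefore bounded, uniformly for $t\le1$ and $g\in\mathcal K$. For a sufficiently large constant $C_1$, we estimate in two ways the measure of

$$W=\{(g,v,a)\in\mathcal K\times\Sigma:\ |f_k|\le C_1\epsilon_k,\ 0\le k\le N\}.$$

*Estimate from below.* Let $g\in Z(t)\cap\mathcal K$, and choose a point of $\Sigma$ at which $|f_k|\le\epsilon_k$ for all $k\le N$. Take normal coordinates $\xi_0,\dots,\xi_{N-1}$ centred there. By the Gram–Schmidt process, we can rotate them so that the differential of $f_k$ at the centre involves only $\xi_0,\dots,\xi_k$, for each $k<N$.

On the box $|\xi_i|\le\epsilon_i$, the linear term of $f_k$ is then $O(\epsilon_k)$, also for $k=N$. The Taylor remainder is $O(\epsilon_{N-1}^2)$, and

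$$\epsilon_{N-1}^2=t^{2p-2-2^N}\le t^{p-2}=\epsilon_0.$$

Thus the box lies in the section of $W$ over $g$ if $C_1$ is large enough. It follows that

$$\operatorname{meas}W\ge c\,\epsilon_0\epsilon_1\cdots\epsilon_{N-1}\operatorname{meas}(Z(t)\cap\mathcal K).\tag{9}$$

*Estimate from above.* The condition on $f_0=a^Tv$ confines $(v,a)$ to a set of measure $O(\epsilon_0)$. Fix such a pair and write $r_k=g^k(tv)$. Since $\mathcal K\subset\mathcal J_0$, we have $|r_k|\asymp t^{2^k}$ for $k\le N$.

By compactness, there is a finite set of unit vectors $b$ such that, for any $N$ unit vectors, one of the $b$ has scalar product of modulus at least $c$ with all of them. We may therefore fix $b$ and consider only those $g$ for which

$$\zeta_j=b^Tr_j\quad\text{satisfies}\quad|\zeta_j|\ge c|r_j|,\qquad 0\le j<N.\tag{10}$$

Decompose $\mathcal J$ into the parallel $N$-dimensional slices

$$g_u(r)=g_0(r)+a\sum_{i=2}^{N+1}u_i(b^Tr)^i,\qquad u\in\mathbb R^N.$$

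On a slice, consider the map $\Phi(u)=(a^Tr_1,\dots,a^Tr_N)$. Differentiating $r_{k+1}=g_u(r_k)$ gives

$$\frac{\partial(a^Tr_{k+1})}{\partial u_i}=\zeta_k^{\,i}+\sum_{j<k}\big(a^Tg_u'(r_k)\cdots g_u'(r_{j+1})a\big)\zeta_j^{\,i}.$$

So $\Phi'$ is the product of a unit lower triangular matrix and the matrix $(\zeta_j^{\,i})$. Under (10), for small $t$,

$$|\det\Phi'|=\prod_j\zeta_j^2\prod_{j<k}|\zeta_j-\zeta_k|\ge ct^E,\qquad E=\sum_{j=0}^{N-1}(N+1-j)2^j=3\cdot2^N-N-3.$$

The map $\Phi$ is polynomial, of degree bounded in terms of $n$. By Bézout's theorem, each value has a bounded number of preimages at which $\Phi'$ is nonsingular. On $W$, the values of $\Phi$ lie in a cube of side $2C_1t^{p-1}$. By the area formula, the part of the slice that lies in $W$ and satisfies (10) has measure at most $Ct^{N(p-1)-E}$.

The coefficient vectors of the maps $a(b^Tr)^i$ are orthogonal, with lengths bounded above and below. We can therefore integrate over the slices that meet $\mathcal K$, sum over $b$ and integrate over $(v,a)$. This gives

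$$\operatorname{meas}W\le C\epsilon_0\,t^{N(p-1)-E}.\tag{11}$$

Comparing (9) and (11), we bound $\operatorname{meas}(Z(t)\cap\mathcal K)$ by a constant times $t$ raised to the power

$$N(p-1)-E-\sum_{k=1}^{N-1}(p-1-2^k)=(p-1)-E+2^N-2=N.$$

This is (8). $\square$

For the lower bound on $N_*$, we construct orbits near a direction fixed by $Q$. Put $m=n-1$, and suppose that $Q(e)=e\ne0$. Complete $e$ to a basis with the first admissible set of coordinate vectors. In that basis, write $r=\tau(1,y)$ with $y\in\mathbb R^m$. The map $g$ becomes

$$\tau^+=\tau^2P(\tau,y),\qquad y^+=Y(\tau,y),$$

where $P$ and $Y$ are smooth near the origin, $P(0,0)=1$ and $Y(0,0)=0$.

Let $M=\partial_yY(0,0)$. If $M$ is nonsingular, there is a unique formal series $\Gamma(\tau)=\sum_{i\ge1}\Gamma_i\tau^i$ with

$$Y(\tau,\Gamma(\tau))=\Gamma\big(\tau^2P(\tau,\Gamma(\tau))\big).\tag{12}$$

Indeed, the coefficient of $\tau^i$ in (12) determines $M\Gamma_i$ from $\Gamma_1,\dots,\Gamma_{i-1}$. In particular, $\Gamma_1,\dots,\Gamma_m$ are rational functions of the Taylor coefficients of $g$ of degree at most $m+2\le p$.

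We call $e$ *nondegenerate* if the following conditions hold.

H1. The matrices $M$ and $M-I$ are nonsingular.

H2. The vectors $\Gamma_1,\dots,\Gamma_m$ form a basis of $\mathbb R^m$.

H3. If $\lambda_*$ is the row vector with $\lambda_*\Gamma_i=0$ for $i<m$ and $\lambda_*\Gamma_m=1$, then $\lambda_*,\lambda_*M,\dots,\lambda_*M^{m-1}$ are linearly independent.

**Lemma 2.3** For every $g\in\mathcal J$ outside a proper algebraic subset, the equation $Q(e)=e$ has a nondegenerate real solution $e\ne0$.

*Proof.* For $g\in\mathcal J_0$, the existence of a nonzero solution is known [15]. The map $v\mapsto Q(v)/|Q(v)|$ of the sphere is even, so it has even degree. A map without fixed points is homotopic to the antipodal map and has degree $\pm1$. Hence there is a fixed point $v$, and $e=v/|Q(v)|$ is a solution.

Now fix $e\ne0$. The maps with $Q(e)=e$ form an affine subspace of codimension $n$ in $\mathcal J$. After clearing denominators, we see that H1–H3 fail only on an algebraic subset of this subspace. That subset is proper, because H1–H3 hold for

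$$g(\tau,w)=\big(\tau^2,\ \tau Mw+\tau^2(\Gamma(\tau^2)-M\Gamma(\tau))\big),\qquad\Gamma(\tau)=(\tau,\dots,\tau^m),$$

where $M$ has $2$ on the diagonal, $1$ on the subdiagonal and $0$ elsewhere. This map has degree $2n\le p$.

The pairs $(e,g)$ for which $e$ is a degenerate solution thus form a semialgebraic set of dimension at most $n+(\dim\mathcal J-n-1)$. By Lemma 1.2, its projection to $\mathcal J$ lies in a proper algebraic subset. $\square$

**Lemma 2.4** Let $g$ be $C^\infty$ with $g(0)=0$ and $g'(0)=0$, and suppose that $Q(e)=e$ has a nondegenerate solution. Fix an integer $H\ge0$. For all small $t>0$ there are an orbit $r_{-H},\dots,r_{2m}$ of $g$ and a vector $a$ such that, as $t\to0$, we have $|a|=O(1)$, $|r_k|\asymp t^{2^k}$, and

$$|a^Tr_k|\asymp t^{(m+1)2^k}\quad(k<0),\qquad a^Tr_k=0\quad(0\le k<2m),\qquad |a^Tr_{2m}|\asymp t^{2^{2m}+2^m-1}.\tag{13}$$

*Proof.* Truncate $\Gamma$ at degree $K=2^{m+H}$, so that (12) holds up to $O(\tau^{K+1})$. Put $\sigma=t^{2^m-1}$. For $z\in\mathbb R^m$, start the orbit at

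$$\tau_{-H}=t^{2^{-H}},\qquad y_{-H}=\Gamma(\tau_{-H})+\sigma M^{-H}z.$$

All limits below are for $t\to0$ and are uniform for bounded $z$.

The deviations $\delta_k=y_k-\Gamma(\tau_k)$ satisfy $\delta_{k+1}=(M+o(1))\delta_k+O(\tau_k^{K+1})$, and the last term is $o(\sigma)$. By induction,

$$\tau_k=t^{2^k}(1+o(1)),\qquad\delta_k=\sigma(M^kz+o(1)),\qquad -H\le k\le2m.$$

For a set $I$ of $d+1$ indices, where $1\le d\le m$, define the divided difference

$$y[I]=\sum_{j\in I}\frac{y_j}{D_j},\qquad D_j=\prod_{i\in I\setminus\{j\}}(\tau_j-\tau_i).$$

Since $\Gamma$ is a polynomial and the nodes tend to zero,

$$y[I]=\Gamma_d+o(1)+\delta[I].\tag{14}$$

For $I=\{0,\dots,d\}$ we have

$$D_j=(-1)^jt^{(d-j+1)2^j-1}(1+o(1)).\tag{15}$$

The exponent equals $2^d-1$ for $j=d-1$ and $j=d$, and is smaller for the other $j$. The same asymptotic formulas hold if the last node $\tau_d$ is replaced by $\tau_k$ with $k\ge d$.

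For $1\le d<m$, formulas (14) and (15) give $y[\{0,\dots,d\}]\to\Gamma_d$. By H2, there is a unique row vector $\lambda$ that annihilates these $m-1$ divided differences and satisfies $\lambda\Gamma_m=1$. It depends continuously on $z$ and tends to $\lambda_*$. By Newton's interpolation formula, the numbers

$$\phi_k=\lambda(y_k-y_0)$$

vanish for $0\le k<m$. For any other $k$, apply (14) with $I=\{0,\dots,m-1,k\}$ to obtain

$$\frac{\phi_k}{\prod_{j=0}^{m-1}(\tau_k-\tau_j)}=1+o(1)+\lambda\,\delta[I].\tag{16}$$

Suppose first that $k<0$. Then $|D_k|\ge ct^{m/2}$, and $|D_j|\ge ct^{2^{m-1}-1/2}$ for $0\le j<m$. Both exponents are less than $2^m-1$, so $\delta[I]\to0$ and

$$\phi_k=\tau_k^m(1+o(1)).\tag{17}$$

Suppose next that $k\ge m$. By (15), only the indices $m-1$ and $k$ contribute to the limit of $\delta[I]$. Thus (16) gives

$$\phi_k/\sigma\to L_k(z):=(-1)^m+\lambda_*(M^k-M^{m-1})z.\tag{18}$$

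The linear part of the affine map $L=(L_m,\dots,L_{2m-1})$ has rows

$$\lambda_*(I+M+\dots+M^{i-1})(M-I)M^{m-1},\qquad 1\le i\le m.$$

By H1 and H3 it is a nonsingular matrix $\Lambda$, so $L$ has a unique zero $z_*$.

The sequence $L_k(z_*)$ satisfies the linear recurrence with characteristic polynomial $(X-1)\det(XI-M)$. This polynomial has degree $m+1$ and a nonzero constant term. Since $L_{m-1}(z_*)=(-1)^m$ and the next $m$ terms vanish, we conclude that $L_{2m}(z_*)\ne0$.

By (18), for small $t$ the continuous map

$$z\mapsto z-\sigma^{-1}\Lambda^{-1}(\phi_m,\dots,\phi_{2m-1})^T$$

sends the closed unit ball about $z_*$ into a concentric ball of radius $o(1)$. Brouwer's theorem gives a fixed point $z_t$, and $z_t\to z_*$. For $z=z_t$ we have $\phi_0=\dots=\phi_{2m-1}=0$ and $|\phi_{2m}|\asymp\sigma$.

Finally, let $a$ represent the functional $(\tau,w)\mapsto\lambda(w-\tau y_0)$. Then $a^Tr_k=\tau_k\phi_k$, which together with (17) proves (13). $\square$

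We can now prove the main result.

**Theorem 2.1** Let $n\ge2$. There is a proper algebraic subset of $\mathcal J$ such that the following holds for every $C^\infty$ map $F$ whose normalized jet at a regular root $x_*$ lies outside it.

(i) There are a neighbourhood $U$ of $x_*$ and a constant $C$ such that, for every $x_0\in U$, every $k\ge2n-2$ and every norm, the sequence (2) satisfies

$$\|F(x_{k+1})\|\le C\,|x_{k-2n+2}-x_*|\max_{0\le j\le2n-2}\|F(x_{k-j})\|.$$

(ii) Let $N\le2n-3$, $\bar k\ge2n-3$ and $\beta,\varepsilon\in(0,1)$. There are a point $x_0$ with $|x_0-x_*|<\varepsilon$ and a norm $|A\cdot|$ for which Algorithm 2.1 gives

$$\alpha_0=\dots=\alpha_{\bar k-1}=1,\qquad\alpha_{\bar k}<\varepsilon.$$

In particular, $N_*=2n-2$ for every $\beta\in(0,1)$.

*Proof.* By Lemma 2.1, we may assume that the Taylor polynomial $\hat g\in\mathcal J$ of $g$ satisfies the conclusions of Lemmas 2.2 and 2.3.

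(i) For $k\le2n-2$ we have $g^k(r)-\hat g^k(r)=O(|r|^{p+1})$. Hence (7) gives, for small $r$ and all unit vectors $a$,

$$\max_{0\le k\le2n-2}|a^Tg^k(r)|\ge\tfrac12|r|^{p-1}.$$

On the other hand, quadratic convergence gives $|g^{2n-1}(r)|\le C|r|^p$. Therefore

$$|a^Tg^{2n-1}(r)|\le2C|r|\max_{0\le k\le2n-2}|a^Tg^k(r)|.$$

Let $U$ be a small ball on which $|G(x)|\le|x|/2$. Taking $r=F(x_{k-2n+2})$ and applying Lemma 1.1 proves (i).

(ii) Apply Lemma 2.4 with $H=\bar k-(2m-1)$, and keep its numbering of the iterates. The algorithm starts at $F^{-1}(r_{-H})$, and the iteration of interest has index $2m-1=2n-3$.

For small $t$, the starting point is within $\varepsilon$ of the root. Moreover, for $-H\le k<2m-1$,

$$|r_{k+1}|\le(1-\beta)|r_k|,\qquad|a^Tr_{k+1}|\le(1-\beta)|a^Tr_k|.$$

These $\bar k$ full steps are thus accepted in the norm (6), for every $\omega>0$.

Now let $k=2m-1$. Taylor's formula gives

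$$F(x_k+\alpha\bar s_k)=(1-\alpha)r_k+\alpha^2\int_0^1(1-u)F''(x_k+u\alpha\bar s_k)[\bar s_k,\bar s_k]\,du.$$

The integral equals $r_{k+1}$ when $\alpha=1$, and it varies by $O(|r_k|^3)$ as $\alpha$ ranges over $[0,1]$. Since $2^m-1<2^{2m-1}$, (13) shows that $|r_k|^3=o(|a^Tr_{2m}|)$. Fixing $t$ small enough, we obtain

$$\|F(x_k+\alpha\bar s_k)\|_{a,\omega}\ge\tfrac12\alpha^2|a^Tr_{2m}|,\qquad0<\alpha\le1.$$

Because $N\le2m-1$, all the residuals in the window are orthogonal to $a$. The reference value in Step 3 is therefore at most $\omega|r_0|$. For small $\omega$, every $\alpha\in[\varepsilon,1]$ is rejected. $\square$

## 3 Analytic systems and inexact steps

For analytic systems, a finite memory exists without any genericity assumption. We use three classical facts of complex analysis [11, 12].

- An increasing sequence of coherent subsheaves of $\mathcal O^n$ is stationary on a neighbourhood of each point.
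- If holomorphic maps $f_0,\dots,f_d$ on an open polydisc $D$ generate the subsheaf $\mathcal S\subset\mathcal O^n$, then every section of $\mathcal S$ over $D$ has the form $\sum_jc_jf_j$ with $c_j\in\mathcal O(D)$. This is a consequence of Cartan's Theorem B.
- The space $\mathcal S(D)$ of these sections is closed under locally uniform convergence.

The following lemma is a vector-valued form of the Bautin ideal argument [10].

**Lemma 3.1** Let $f_0,f_1,\dots$ be holomorphic maps from an open set $\Omega\subset\mathbb C^l$ to $\mathbb C^n$ that tend uniformly to zero. Each point of $\Omega$ has a neighbourhood $V$ with the following property. For every $\kappa>0$ and all sufficiently large $N$, at each $x\in V$ we can write

$$f_{N+1}(x)=\sum_{j=0}^Nc_jf_j(x),\qquad\sum_j|c_j|\le\kappa.$$

If all the $f_j(x)$ are real, the $c_j$ can be chosen real.

*Proof.* The sheaves $\mathcal S_d$ generated by $f_0,\dots,f_d$ are coherent and increasing. Hence there are a polydisc $D\subset\Omega$ about the given point and an index $d$ such that $f_k\in\mathcal S_d(D)$ for all $k$.

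The map $(c_j)\mapsto\sum_{j\le d}c_jf_j$ is a continuous linear surjection between the Fréchet spaces $\mathcal O(D)^{d+1}$ and $\mathcal S_d(D)$, so it is open. Let $V$ be a smaller concentric polydisc. Openness gives a compact set $D'\subset D$ and a constant $C$ such that each $f\in\mathcal S_d(D)$ has a representation with

$$\sup_V\sum_j|c_j|\le C\sup_{D'}|f|.$$

Apply this to $f_{N+1}$, with $N\ge d$ large. For the last assertion, take real parts. $\square$

**Theorem 3.1** Let $F$ and $G$ be real analytic near $x_*$, with $F(x_*)=0$ and $G(x_*)=x_*$. Suppose that $G'(x_*)$ has spectral radius less than one. Then there is a neighbourhood $U$ of $x_*$ such that, for each $\beta\in(0,1)$, some finite $N$ makes (5) hold for all sequences $x_{k+1}=G(x_k)$ starting in $U$.

In particular, $N_*<\infty$ at every regular root of an analytic system.

*Proof.* Choose a norm on $\mathbb C^n$ in which $G'(x_*)$ is a strict contraction. On a small complex ball $\Omega$ about $x_*$ in this norm, $F$ and $G$ extend holomorphically and $G$ contracts towards $x_*$. The maps $f_k=F\circ G^k$ then tend uniformly to zero on $\Omega$.

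Apply Lemma 3.1 at $x_*$ with $\kappa=1-\beta$, and let $U$ consist of the real points of a concentric ball contained in $V$. Since $G(U)\subset U$, we can use the lemma at $x=x_{k-N}$ for every $k\ge N$. Lemma 1.1 gives (5). $\square$

The theorem covers inexact steps obtained from a fixed number $\nu$ of sweeps of a stationary inner solver started at zero. Suppose that $F'(x)=B(x)-R(x)$ is an analytic splitting with $B(x_*)$ nonsingular. Then $G'(x_*)=(B(x_*)^{-1}R(x_*))^\nu$ [16, Section 10.3], so the theorem applies whenever the splitting is convergent at $x_*$. It gives (4) for $k\ge N$, in every norm and for every forcing term. Example 4.4 shows that the hypotheses of Theorem 3.1 do not give the same conclusion for (3).

Treating the coefficients of $F$ as additional variables yields a uniform statement. At a regular root, Smale's invariant [4, Chapter 8] is

$$\gamma=\sup_{i\ge2}\left|\frac{F'(x_*)^{-1}F^{(i)}(x_*)}{i!}\right|^{1/(i-1)},$$

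where multilinear maps carry the Euclidean operator norm. Put $\rho=(3-\sqrt7)/2$.

**Theorem 3.2** For all $n$, $q$ and $\beta\in(0,1)$ there is a finite $N=N(n,q,\beta)$ with the following property. If $F:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most $q$, $x_*$ is a regular root and $\gamma|x_0-x_*|\le\rho$, then the Newton sequence satisfies (5).

*Proof.* If $\gamma=0$, then $F$ is affine and $F(x_1)=0$. Otherwise, replace $F(x)$ by $\gamma F'(x_*)^{-1}F(x_*+x/\gamma)$. We may then assume that

$$F(x)=x+F_2(x)+\dots+F_q(x),$$

where the symmetric multilinear maps associated with the $F_i$ have norm at most one, and that $|x_0|\le\rho$. These pairs $(F,x_0)$ form a compact set $\mathcal C$.

Let $G_F$ be the Newton map of $F$. For $u=|x|\le\rho$ we have

$$|F'(x)-I|\le(1-u)^{-2}-1,\qquad|F'(x)x-F(x)|\le u^2(1-u)^{-2}.$$

These give Smale's estimate

$$|G_F(x)|\le\frac{u^2}{1-4u+2u^2}\le\frac u2.$$

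Thus $(F,x)\mapsto(F,G_F(x))$ maps $\mathcal C$ into itself.

Fix $(\bar F,\bar x)\in\mathcal C$. There is $\delta>0$ such that $|G_F(x)|\le|x|/2$ for all complex $x$ with $|x|<\delta$ and all complex $F_2,\dots,F_q$ near those of $\bar F$. The orbit of $\bar x$ enters this ball after finitely many steps, passing only through points with nonsingular Jacobian. By continuity, the same holds on a complex neighbourhood of $(\bar F,\bar x)$. On that neighbourhood, the maps $f_k(F,x)=F(G_F^k(x))$ are holomorphic and tend uniformly to zero.

Apply Lemma 3.1 with $\kappa=1-\beta$. Cover $\mathcal C$ by finitely many of the resulting neighbourhoods, and take $N$ large enough for all of them. The invariance of $\mathcal C$ and Lemma 1.1 give (5). $\square$

## 4 Examples

The first three examples use the systems

$$F(u,v)=\big(u_1+u_1^2,\ \dots,\ u_{n-1}+u_{n-1}^2,\ v-h(u)\big),\qquad h(0)=0,$$

which have a regular root at the origin. A Newton step gives

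$$u_i^+=\frac{u_i^2}{1+2u_i},\qquad v^+=h(u)+h'(u)(u^+-u).$$

It therefore squares each of the variables $\xi_i=u_i/(1+u_i)$. We write $(u^{(k)},v^{(k)})$ for the iterates and $w_k=v^{(k)}-h(u^{(k)})$ for the last component of the residual. Then

$$w_{k+1}=-E_h(u^{(k)}),\qquad E_h(u)=h(u^+)-h(u)-h'(u)(u^+-u).$$

By Lemma 1.1, (5) fails whenever $N+1$ consecutive values $w_k$ vanish and the next one does not.

**Example 4.1 (the dimension alone does not bound $N_*$).** Let $n=3$, fix $N$, and take

$$h(u)=\prod_{j=0}^N\big(u_2(1+u_1)-2^{-2^j}u_1(1+u_2)\big)^2.$$

Start with $v=0$ and $\xi_2=\xi_1/2>0$, as close to the root as desired. After $k$ steps, $\xi_2=2^{-2^k}\xi_1$. Hence $h$ and $h'$ vanish at $u^{(0)},\dots,u^{(N)}$, while $h(u^{(N+1)})\ne0$. It follows that $w_0=\dots=w_N=0$ and $w_{N+1}\ne0$, so $N_*>N$.

**Example 4.2 (a smooth system with $N_*=\infty$).** Let $n=2$, and fix an orbit $u^{(k)}$ decreasing to zero. For $i\ge1$, choose smooth functions $\psi_i$ with disjoint compact supports in $(0,\infty)$. Require that $\psi_i(u^{(i^2)})>0$, that the support of $\psi_i$ contains no other point of the orbit, and that $\|\psi_i\|_{C^i}\le2^{-i}$.

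Then $h=\sum_i\psi_i$ is $C^\infty$. We have $w_k=0$ unless $k$ or $k-1$ is a square, while $w_{i^2}\ne0$ for $i\ge2$. Every tail of the sequence $w_k$ thus contains arbitrarily long runs of zeros followed by a nonzero term, so no memory is sufficient.

**Example 4.3 (a lower bound in Theorem 3.2).** For $n,q\ge2$ we show that

$$N(n,q,\beta)\ge d:=\binom{n+q-1}{q}-n.$$

For quadratic systems, this bound is $n(n-1)/2$.

Fix the orbit $\xi_i^{(k)}=\exp(-2^kb_i)$, where the $b_i>0$ are rationally independent and large enough that $|u^{(0)}|\le1/20$. The polynomials $h$ with terms of degrees $2,\dots,q$ form a space of dimension $d$. Hence some $h\ne0$ satisfies the $d-1$ linear conditions $w_1=\dots=w_{d-1}=0$. Take $v^{(0)}=h(u^{(0)})$, so that $w_0=0$ too. After multiplying $h$ by a small constant, we have $\gamma\le2$ and $\gamma|x_0|\le\rho$.

It remains to see that some $w_k$ is nonzero. If $h_i$ is the lowest nonzero homogeneous part of $h$, then the lowest part of $E_h$ is $(i-1)h_i\ne0$. So $E_h$ is a nonzero convergent power series in $\xi$. By rational independence, exactly one of its monomials $\xi^\mu$ has the least weight $\sum_j\mu_jb_j$. That monomial dominates along the orbit, so $w_k\ne0$ for large $k$. The first such index is at least $d$, and therefore (5) fails for every $N<d$.

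**Example 4.4 (the residual condition).** Let $F(u,v)=(u,\,v-u^2)$ and $G(u,v)=(u/2,\,u^2/4)$, and start with $u\ne0$. Theorem 3.1 applies. For $k\ge1$, the second component of $F(x_k)$ is zero, but that of $F(x_k)+F'(x_k)s_k$ is $(u^{(k)})^2/4\ne0$. By Lemma 1.1, no memory makes (3) hold in all norms.

## 5 Conclusions

Near a regular root, memory can make the acceptance of full Newton steps independent of the scaling of the equations, once the window has been filled with full steps. The least memory that does so is $2n-2$ for generic smooth systems with $n\ge2$. It is finite for all analytic systems and can be infinite for smooth ones.

These results describe the test in exact arithmetic over all scalings. They are not a rule for choosing $N$ in floating point computation, where a few quadratically convergent steps exhaust the precision. The proof of Theorem 3.2 gives no explicit value of $N(n,q,\beta)$, and we do not know how close the bound of Example 4.3 is to the least possible one.
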